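# A Short Proof of Second Order Sufficient Conditions for Control Problems Governed by Weakly Singular Hammerstein Equations

Claude

*Autonomous unpublished manuscript*

**Summary:** The second order sufficiency theorems of Goldberg and Tröltzsch are derived from two exact identities and the continuity of operator inversion. The abstract theorem is obtained under its original hypotheses. The theorem on weakly singular Hammerstein equations is proved directly, assuming that the Hessian of the Hamiltonian is bounded and continuous at the reference pair, uniformly in time. Two examples show that the printed statement, which lacks this assumption, is false. The same identities yield the necessary conditions for the integral equation problem without any further assumption.

**AMS Subject Classification:** Primary: 49K21, 49K27; Secondary: 49K20

**Key words:** Second order conditions, two-norm discrepancy, Volterra equation, boundary control.

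## 1. Introduction

In non-convex optimal control the data are usually differentiable in $L_\infty$, while the second variation can be coercive only in $L_2$. Sufficient conditions adapted to this situation go back to Ioffe [6] and Maurer [7]; a recent survey is Osmolovskii and Veliov [8]. Goldberg and Tröltzsch [5] carried them over to weakly singular integral equations and to parabolic boundary control. For later second order results on integral equations we mention [3] (smooth kernels, state constraints) and [12] (weakly singular kernels, necessary conditions).

The sufficiency proofs known to us follow three patterns.

- One estimates the Taylor remainders of the state equation and of the Lagrange function, splits the increment into a linearized part and an error, and absorbs the mixed terms [5], [7].
- One differentiates the control-to-state map twice by the implicit function theorem and estimates the variation of the reduced Hessian [13].
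- One argues by contradiction and weak compactness [4]. This needs more structure, but permits smaller cones of directions.

In this paper we use the fact that every feasible increment solves a *linear* equation exactly, and that its cost is given exactly by a *linear-quadratic* expression. The coefficients are averages of derivatives, and they are uniformly close to those of the linearized problem. The $L_\infty$-norm of a coefficient is its norm as a multiplication operator in $L_2$. Thus sufficiency reduces to the stability of coercivity under small perturbations of operators.

No splitting and no mixed terms occur. We need neither differentiability of superposition operators, nor the implicit function theorem, nor measurable selections, nor compactness. The saving is modest for the abstract theorem. It is larger for the integral equation, where the separate verification of remainder conditions disappears. The closest of the three patterns is the second, but we use no intermediate states and no derivatives of the state map.

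The tools are classical. Averaged derivatives are familiar from Hadamard's lemma and from the Morse lemma [9]. The rank-one corrections in Section 2 come from Carathéodory's description of the derivative [1]. Formula (3.4) is an increment formula of Rozonoer's type [10], and the exponential weight is Bielecki's [2]. Schiela [11] has based sufficient conditions on the continuity of superposition operators, an idea related to Remark 3 below.

The problem of [5] is to minimize

$$J(x,u)=\Phi(SN(x,u)-q)+\int_0^T f(x(t),u(t),t)\,dt \tag{1.1}$$

over $x\in X=C[0,T]$ and $u\in U=L_\infty(0,T)$ satisfying

$$x(t)=c(t)+\int_0^t k(t,s)\,g(x(s),u(s),s)\,ds\quad\text{on }[0,T], \tag{1.2}$$

$$u_1\le u(t)\le u_2\quad\text{a.e.} \tag{1.3}$$

Here $H$ is a real Hilbert space, $q\in H$, $\Phi\in C^2(H)$, and $S:L_2(0,T)\to H$ is linear and bounded. The functions $c,f,g$ are continuous, $k$ is continuous for $0\le s<t\le T$, and $N(x,u)(t)=g(x(t),u(t),t)$. The standing assumptions are:

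**(A1)** $|k(t,s)|\le c_0(t-s)^{-\alpha}$ for some $\alpha\in(0,1)$.

**(A2)** For each $t$, the functions $f$ and $g$ are of class $C^2$ in $(x,u)$. Their derivatives in $(x,u)$ up to order two are measurable in $t$ and bounded on bounded subsets of $\mathbb R^2\times[0,T]$.

Writing $K(x,u)$ for the right side of (1.2) and $U_{ad}$ for the set (1.3), we obtain

$$J(x,u)=\min!,\qquad x=K(x,u),\qquad u\in U_{ad}. \tag{1.4}$$

We denote the $L_\infty$-norm by $\|\cdot\|$, the $L_2$-norm by $\|\cdot\|_2$, pairings by $\langle\cdot,\cdot\rangle$, and the inner product of $H$ by $(\cdot,\cdot)_H$. Products of spaces carry the maximum norm, and $\mathfrak L$ denotes spaces of bounded linear operators.

A feasible pair $z_0=(x_0,u_0)$ is fixed throughout. We call $z=(\xi,v)$ a *feasible increment* if $z_0+z$ is feasible, and we put $\Delta J=J(z_0+z)-J(z_0)$. The control $u_0$ is *locally optimal* if $\Delta J\ge0$ for all feasible increments with small $\|z\|$.

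## 2. Sufficient Optimality Conditions for (1.4)

In this section $X$ and $U$ may be any Banach spaces which carry a second norm $\|\cdot\|_2$. Let $\bar X,\bar U$ be the completions in that norm, and let $\bar Z=\bar X\times\bar U$. Norms of operators and bilinear forms always refer to $\|\cdot\|_2$, whereas "$z$ small" and "$z\to0$" refer to $\|\cdot\|$.

**Lemma:** *Suppose that to each small feasible increment $z=(\xi,v)$ there correspond $A_z\in\mathfrak L(\bar X)$, $B_z\in\mathfrak L(\bar U,\bar X)$ and a bounded bilinear form $Q_z$ on $\bar Z$ with*

$$\xi=A_z\xi+B_zv,\qquad \Delta J\ge\tfrac12Q_z[z,z]. \tag{2.1}$$

*Let $(A_z,B_z,Q_z)\to(A_0,B_0,Q_0)$ in norm as $z\to0$, let $I-A_0$ have a bounded inverse, and let $\delta>0$ satisfy*

$$Q_0[w,w]\ge\delta\|v\|_2^2\quad\text{for all } w=(h,v)\text{ with } h=A_0h+B_0v,\ \ v\in U_{ad}-u_0. \tag{2.2}$$

*Then $u_0$ is locally optimal. More precisely, for each $\gamma<\delta/2$,*

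$$\Delta J\ge\gamma\|v\|_2^2\quad\text{for all sufficiently small feasible increments.} \tag{2.3}$$

**Proof:** By the Neumann series, the invertible operators form an open set on which inversion is continuous. Hence

$$R_z=\big((I-A_z)^{-1}B_z,\ I\big)\in\mathfrak L(\bar U,\bar Z)$$

exists for small $z$ and tends to $R_0$. Therefore the forms $M_z=Q_z[R_z\,\cdot\,,R_z\,\cdot\,]$ tend to $M_0$ in norm. By (2.1) we have $z=R_zv$, and so

$$2\Delta J\ge M_z[v,v]\ge\big(\delta-\|M_z-M_0\|\big)\|v\|_2^2 .\qquad\blacksquare$$

To recover the abstract theorem of [5], let $y\in\bar X^*$ and put $F(x,u)=J(x,u)+\langle y,x-K(x,u)\rangle$. As in [5], we suppose that the derivatives $K'=(K_x,K_u)$, $F'$ and $F''$ exist at $z_0$, that $K'$ extends to an element of $\mathfrak L(\bar Z,\bar X)$, and that $I-K_x$ has a bounded inverse on $\bar X$. Put

$$r_1(z)=K(z_0+z)-K(z_0)-K'z,\qquad r_2(z)=F(z_0+z)-F(z_0)-F'z-\tfrac12F''[z,z].$$

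The two-norm hypothesis of [5] is:

**(A3)** $F''$ is bounded with respect to $\|\cdot\|_2$ (and so extends to $\bar Z$), and $\|r_1(z)\|_2/\|z\|_2\to0$, $\ r_2(z)/\|z\|_2^2\to0$ as $z\to0$.

**Theorem 1** ([5, Theorem 3])**:** *Assume* (A3) *and the first order conditions $F_x=0$, $\langle F_u,u-u_0\rangle\ge0$ for $u\in U_{ad}$. If* (2.2) *holds for $(A_0,B_0,Q_0)=(K_x,K_u,F'')$ and some $\delta>0$, then $u_0$ is locally optimal and* (2.3) *holds.*

**Proof:** For a feasible increment $z\ne0$, choose by the Hahn–Banach theorem $\ell\in\bar Z^*$ of norm $1/\|z\|_2$ with $\ell(z)=1$. Set

$$(A_z,B_z)=K'+r_1(z)\,\ell(\cdot),\qquad Q_z=F''+2r_2(z)\,\ell(\cdot)\,\ell(\cdot).$$

By (A3) the added terms tend to zero in norm. Further, $A_z\xi+B_zv=K(z_0+z)-K(z_0)=\xi$. Since $J=F$ on feasible pairs, $\Delta J=\langle F_u,v\rangle+\frac12Q_z[z,z]$. Thus the Lemma applies. ∎

**Remark 1:** In [5] the lower bound in (2.2) is $\delta\|w\|_2^2$, which is at least $\delta\|v\|_2^2$. The operator $I-K_x$ is there also invertible on $X$, so $h\in X$ and the test directions are the same as ours. Since $z=R_zv$ with $R_z$ uniformly bounded, (2.3) also gives quadratic growth in $\|z\|_2$.

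## 3. Optimality Conditions for (1.1–3)

We now apply the Lemma directly, with $\bar X=\bar U=L_2(0,T)$. Neither Theorem 1 nor (A3) is used. Derivatives written without arguments are evaluated at $(z_0(t),t)$.

Put $(Vn)(t)=\int_0^tk(t,s)n(s)\,ds$. Give $L_p$, $p\in\{2,\infty\}$, the equivalent norm $\|e^{-\lambda t}n\|_{L_p}$. By (A1) and Young's convolution inequality, the norm of $V$ is then at most

$$\kappa(\lambda)=c_0\int_0^T\tau^{-\alpha}e^{-\lambda\tau}\,d\tau,\qquad\text{and }\ \kappa(\lambda)\to0\ \text{ as }\lambda\to\infty. \tag{3.1}$$

Hence $I-Vg_x$ has a bounded inverse on $L_2$ and on $L_\infty$. The weight $e^{\lambda t}$ gives the same for $I-V^*g_x$.

Let $p_0=SN(z_0)-q$. For a multiplier $y\in L_2$ define

$$\psi=S^*\Phi'(p_0)-V^*y,\qquad \mathcal H(x,u,t)=f(x,u,t)+\psi(t)\,g(x,u,t).$$

Primes on $f$, $g$ and $\mathcal H$ denote derivatives in $(x,u)$. In this notation the first order conditions [5, (3.2–3)] read

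$$y=-\mathcal H_x,\qquad\langle\mathcal H_u,u-u_0\rangle\ge0\quad\text{for all }u\in U_{ad}, \tag{3.2}$$

and the quadratic form [5, (3.4)] is

$$Q(w)=\big(\Phi''(p_0)Sg'w,\,Sg'w\big)_H+\int_0^Tw^\top\mathcal H''w\,dt,\qquad w=(h,v). \tag{3.3}$$

Here $g'w=g_xh+g_uv$.

Let $z=(\xi,v)$ be a feasible increment and $n=N(z_0+z)-N(z_0)$, so that $\xi=Vn$. If $y=-\mathcal H_x$, then $\langle\psi,n\rangle=(\Phi'(p_0),Sn)_H+\langle\mathcal H_x,\xi\rangle$. Substituting $f=\mathcal H-\psi g$ in (1.1), we find

$$\begin{aligned}\Delta J={}&\Phi(p_0+Sn)-\Phi(p_0)-(\Phi'(p_0),Sn)_H\\&+\int_0^T\big[\mathcal H(z_0+z,t)-\mathcal H(z_0,t)-\mathcal H_x\,\xi\big]\,dt.\end{aligned} \tag{3.4}$$

Introduce the averages

$$G_z(t)=\int_0^1g'(z_0(t)+\theta z(t),t)\,d\theta,\qquad P_z=2\int_0^1(1-\theta)\,\Phi''(p_0+\theta Sn)\,d\theta,$$

$$W_z(t)=2\int_0^1(1-\theta)\,\mathcal H''(z_0(t)+\theta z(t),t)\,d\theta,$$

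and the form

$$Q_z[w,\tilde w]=(P_zSG_zw,\,SG_z\tilde w)_H+\int_0^Tw^\top W_z\tilde w\,dt .$$

Then $G_0=g'$ and $Q_0[w,w]=Q(w)$. We have $n=G_zz$, and Taylor's formula in the real variable $\theta$, applied to (3.4), gives the two exact identities

$$\xi=VG_zz,\qquad\Delta J=\langle\mathcal H_u,v\rangle+\tfrac12Q_z[z,z]. \tag{3.5}$$

As $z\to0$, we have $G_z\to G_0$ in $L_\infty$, because $g''$ is bounded on bounded sets. Also $P_z\to P_0$ in $\mathfrak L(H)$, because $Sn\to0$ and $\Phi''$ is continuous. For $W_z$ we require:

**(A4)** $\mathcal H''(z_0(\cdot),\cdot)$ is essentially bounded, and $\mathcal H''(z_0(t)+\zeta,t)\to\mathcal H''(z_0(t),t)$ as $\zeta\to0$ in $\mathbb R^2$, uniformly for $t$ outside a null set.

**Theorem 2** ([5, Theorem 4], corrected)**:** *Assume* (A1), (A2), (A4) *and the first order conditions* (3.2). *Suppose that, for some $\delta>0$,*

$$Q(h,v)\ge\delta\|v\|_2^2\quad\text{whenever}\quad h=V(g_xh+g_uv),\ \ v\in U_{ad}-u_0 .$$

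*Then $u_0$ is locally optimal and* (2.3) *holds.*

**Proof:** Take $(A_z,B_z)=VG_z$. Then (3.5) and (3.2) give (2.1), and $I-A_0=I-Vg_x$ is invertible. By (A4), $W_z\to W_0$ in $L_\infty$. Convergence of coefficients in $L_\infty$ is norm convergence of multiplication operators in $L_2$. Hence $A_z$, $B_z$ and $Q_z$ converge in norm, and the Lemma applies. ∎

This completes the sufficiency proof. We next compare its hypotheses with those of [5].

**Remark 2:** Given (3.2), assumption (A4) holds under the following two conditions:

(a) $S^*\Phi'(p_0)\in L_\infty$;

(b) on bounded sets, $f''$ and $g''$ are continuous in $(x,u)$ uniformly with respect to $t$ (for instance, jointly continuous).

Indeed, $\psi$ solves

$$\psi=S^*\Phi'(p_0)+V^*(f_x+g_x\psi), \tag{3.6}$$

which is uniquely solvable in $L_2$ and, under (a), in $L_\infty$. Thus $\psi$ is bounded, and (b) gives (A4).

Theorem 4 of [5] assumes only $y\in L_\infty$ in place of (A4). Condition (a) appears in the remark following that theorem and holds in the application given there. Condition (b) is the usual strengthening of (A2) that makes superposition operators twice continuously differentiable in $L_\infty$.

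Neither (a) nor (b) can simply be omitted. In both examples below, $T=1$, $k=0$, $c=0$, $H=\mathbb R$, $q=0$, $u_2=-u_1=1$, $z_0=0$ and $y=0$. All printed hypotheses of [5, Theorem 4] are satisfied, but $u_0$ is not locally optimal.

**Example 1:** Let $f=u^2$, $g=-u^3$, $\Phi(p)=p$ and $Sn=\int_0^1t^{-1/4}n(t)\,dt$. Then (b) and (3.2) hold, and $Q=2\|v\|_2^2$. The control equal to $\varepsilon$ on $(0,\varepsilon^4)$ and zero elsewhere gives
$$\Delta J=\varepsilon^6-\tfrac43\varepsilon^6<0 .$$

**Example 2:** Let $g=0$, $\Phi=0$, $S=0$ and $\varphi(s)=\cos s-\cos2s$. Put $f=t^2\varphi(u/t)$ for $t>0$ and $f=0$ for $t=0$. Then $f$ is continuous, (A2), (a) and (3.2) hold, and $Q=3\|v\|_2^2$. The control equal to $\pi t$ on $(0,\varepsilon)$ and zero elsewhere gives
$$\Delta J=-\tfrac23\varepsilon^3<0 .$$

Both examples violate the condition on $r_2$ in (A3), whose verification is left out in [5]. Every case in which (A3) does hold, and hence every case in which the argument of [5] is valid, is covered by Theorem 1.

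**Remark 3:** If $\psi\in L_\infty$, the uniform convergence in (A4) is needed only for the entry $\mathcal H_{uu}$. To see this, note that the proof of the Lemma uses the convergence of $Q_z$ only to obtain $M_z\to M_0$. By Young's inequality, $V$ maps $L_2$ boundedly into some $L_r$ with $r>2$. So the first component $VG_zR_zv$ of $R_zv$ is bounded in $L_r$, uniformly for $\|v\|_2\le1$ and small $z$. The $xx$- and $xu$-entries of $W_z-W_0$ are bounded and, by dominated convergence, tend to zero in $L_p$, where $1/p=1/2-1/r$. By Hölder's inequality, their contribution to $M_z$ tends to zero in norm.

The identities (3.5) also contain the necessary conditions of [5] for (1.1–3).

**Theorem 3:** *Assume* (A1) *and* (A2), *and let $u_0$ be locally optimal. Then* (3.2) *holds for some $y\in L_2$. Moreover, $Q(h,v)\ge0$ whenever $h=V(g_xh+g_uv)$, $\langle\mathcal H_u,v\rangle=0$, and $v$ is a non-negative multiple of an element of $U_{ad}-u_0$.*

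**Proof:** Solve (3.6) in $L_2$ and put $y=-f_x-g_x\psi$. Then $y=-\mathcal H_x$, so (3.5) is available. By homogeneity it suffices to consider $v\in U_{ad}-u_0$.

The operator $V$ maps $L_\infty$ into $C[0,T]$. Indeed, the kernels $k(t,s)\min\{1,j(t-s)\}$, extended by zero, are continuous, and the corresponding integrals converge uniformly as $j\to\infty$.

Let $L$ bound $|g_x|$ and $|g_u|$ for $|x|\le\|x_0\|+1$, $u_1\le u\le u_2$. Choose $\lambda$ with $L\kappa(\lambda)\le\frac12$, and write $|\xi|_\lambda=\|e^{-\lambda t}\xi\|$. For small $\varepsilon>0$ the map

$$\xi\mapsto V\big(N(x_0+\xi,u_0+\varepsilon v)-N(x_0,u_0)\big)$$

is a contraction of the ball $|\xi|_\lambda\le\varepsilon|v|_\lambda$ of $C[0,T]$ into itself. Its fixed point gives a feasible increment $z_\varepsilon=(\xi_\varepsilon,\varepsilon v)$ with $\|z_\varepsilon\|=O(\varepsilon)$.

Form $R_z$ from $(A_z,B_z)=VG_z$ as in the Lemma. Then $z_\varepsilon/\varepsilon=R_{z_\varepsilon}v$ is bounded in $L_\infty$ and tends to $w=R_0v$ in $L_2$. Hence the products of its components converge in $L_2$. Since $|W_{z_\varepsilon}|\le C(1+|\psi|)$, dominated convergence gives $W_{z_\varepsilon}\to W_0$ in $L_2$. Now (3.5) yields

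$$0\le\Delta J=\varepsilon\langle\mathcal H_u,v\rangle+\tfrac12\varepsilon^2\big(Q(w)+o(1)\big),$$

and both assertions follow. ∎

## 4. Application to Parabolic Boundary Control

Let $\nu\ge0$ and $q\in L_\infty(0,1)$, and let $g$ be as in Section 1. The boundary control problem of [5] is to minimize

$$\frac12\int_0^1\big(\vartheta(T,\eta)-q(\eta)\big)^2d\eta+\frac\nu2\int_0^Tu(t)^2\,dt$$

subject to $|u(t)|\le1$ and

$$\vartheta_t=\vartheta_{\eta\eta},\qquad\vartheta(0,\eta)=0,\qquad\vartheta_\eta(t,0)=0,\qquad\vartheta_\eta(t,1)=g(\vartheta(t,1),u(t),t).$$

Solutions are understood as continuous solutions of

$$\vartheta(t,\eta)=\int_0^t\Gamma(\eta,t-s)\,g(\vartheta(s,1),u(s),s)\,ds,$$

where

$$\Gamma(\eta,t)=\frac1{\sqrt{\pi t}}\sum_{m\in\mathbb Z}e^{-(\eta-1-2m)^2/(4t)}$$

is the Neumann heat kernel with source at $1$. It satisfies $0\le\Gamma\le Ct^{-1/2}$ for $0<t\le T$ and $\int_0^1\Gamma(\eta,t)\,d\eta=1$.

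This is problem (1.1–3) with $x=\vartheta(\cdot,1)$, $c=0$, $H=L_2(0,1)$, $\Phi=\frac12\|\cdot\|_H^2$, $f=\frac\nu2u^2$ and

$$k(t,s)=\Gamma(1,t-s),\qquad(Sn)(\eta)=\int_0^T\Gamma(\eta,T-s)\,n(s)\,ds .$$

The properties of $\Gamma$ give (A1) with $\alpha=\frac12$. They show that $S$ and $S^*$ preserve boundedness and, by the Cauchy–Schwarz inequality, that $S$ is bounded on $L_2$. Hence $S^*\Phi'(p_0)=S^*p_0$ is bounded, and so is $\psi$ by (3.6). Theorem 2 and Remark 3 now give the following result.

**Corollary:** *Suppose that, on bounded sets, $g_{uu}$ is continuous in $(x,u)$ uniformly with respect to $t$. (This is automatic if $g$ is affine in $u$.) Let $\psi$ solve* (3.6). *Assume there is $\delta>0$ such that, for all $v\in U_{ad}-u_0$ and $h=V(g_xh+g_uv)$,*

$$\int_0^T(\nu u_0+\psi g_u)\,v\,dt\ge0$$

*and*

$$\|S(g_xh+g_uv)\|_H^2+\int_0^T\psi\,\big(g_{xx}h^2+2g_{xu}hv+g_{uu}v^2\big)\,dt+\nu\|v\|_2^2\ge\delta\|v\|_2^2 .$$

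*Then $u_0$ is locally optimal and* (2.3) *holds.*
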